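# Fair Generalized Linear Models with the Smallest Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Do et al. (2022) showed that a convex penalty on the linear components of a generalized linear model (GLM) bounds group disparities in expected outcomes and log-likelihoods. They left open whether the bound is tight. In this paper we show that it is not, and we determine the best bound of this kind. Among convex penalties that depend only on the group-wise distributions of the linear components and vanish on constant predictors, there is an explicit smallest one that bounds the log-likelihood gap. The same holds for expected outcomes in normal and Poisson regression. For expected outcomes in logistic regression, we prove that no smallest penalty exists and give one that is optimal up to an absolute constant. Under regularity conditions, the resulting estimator gains order $\varepsilon^{1/4}$ in log-likelihood at disparity $\varepsilon$, compared with at most order $\varepsilon^{1/2}$ for the earlier estimator. Under a further nondegeneracy condition, it attains a constant fraction of the gain of the best GLM at every disparity level.

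## 1. Introduction

Predictive models inform decisions in medicine, lending and criminal justice, and their errors can fall unevenly on demographic groups. A common remedy is to penalize disparity during training. Disparity is usually a nonconvex function of the parameters, so it is replaced by a convex surrogate. A surrogate that is too small lets unfair models through, while one that is too large wastes accuracy.

For generalized linear models, Do et al. (2022) proposed the fair GLM (F-GLM), which covers binary, continuous, multiclass and count outcomes. Consider two groups with the same true outcome. Let $\delta$ be the difference between the means of their linear components, and let $v$ be the sum of the variances. The F-GLM penalizes $|\delta|^2+v$. Theorems 3.6 and 3.7 of Do et al. bound the squared gaps in expected outcome and in expected log-likelihood, at the fitted model, by

$$
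C\,(|\delta|^2+v), \tag{1}
$$

where $C$ does not depend on the penalty weight $\lambda$. The authors note that they have no tightness result. They also conjecture that their approach extends to kernel machines and neural networks.

This paper improves on (1) by:

- Identifying the smallest convex bound in a natural class that contains (1), exactly where a smallest one is shown to exist and up to a constant for logit mean functions (Propositions 3.5 and 3.6, Theorem 3.7);
- Providing a fairness guarantee that is uniform over feature distributions and covers nonlinear models, and showing that the Poisson F-GLM has no such guarantee at any polynomial rate (Theorem 3.8);
- Improving the exponent of the accuracy–disparity trade-off from $1/2$ to $1/4$, and giving conditions under which no GLM does better by more than a constant factor (Theorems 4.1 and 4.2).

Table 1 summarizes the comparison. All proofs are in Appendix A.

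**Table 1.** Guarantees for the F-GLM and for the sharp fair GLM (S-GLM) introduced here.

| | F-GLM | S-GLM |
|---|---|---|
| Bound on a squared gap | $C(\delta^2+v)$ | $P^2\le C(\delta^2+\min\{v,v^2\})$ |
| Poisson disparity, worst case over features | at least $c/\log^2\lambda$ | at most $C/\lambda$ |
| Gain at disparity $\varepsilon$ (Theorem 4.1) | $O(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{1/4})$ |

## 2. Related Work

We consider in-process methods for group fairness, arranged by outcome type.

For binary classification, Bechavod and Ligett (2017) penalize differences of mean scores as a proxy for equalized odds (Hardt et al., 2016). Lohaus et al. (2020) show that common relaxations can accept unfair models, and Bendekgey and Sudderth (2021) show that some are degenerate. Wu et al. (2018) bound the risk difference of a thresholded classifier using convex and concave surrogates. Song et al. (2026) characterize the Fisher consistency of surrogate objectives.

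For regression, Berk et al. (2017) introduced pairwise and mean-difference penalties. Khalili et al. (2023) give conditions under which a sequence of convex programs solves a single equalized-loss constraint between two groups. Deza et al. (2024) develop mixed-integer formulations. Their convex relaxations bound the optimal value from below and do not certify fairness.

For general GLMs, Scutari et al. (2022) shrink the coefficients of the sensitive attributes, and Lin and Booth (2026) treat latent sensitive attributes. The closest work is Do et al. (2022), whose criteria we adopt. De Lara et al. (2025) prove that equality of output distributions is generally a nonconvex constraint, so that no convex penalty can measure it exactly.

Our method borrows from the theory of risk measures. There, law-invariant convex functionals are known to decrease under conditional expectation (Föllmer and Schied, 2004; Cherny and Grigoriev, 2007). This yields the characterization of average value at risk as the smallest law-invariant convex risk measure above value at risk (Föllmer and Schied, 2004). We know of no earlier work that finds the smallest convex bound for either GLM criterion, or the trade-off that it implies.

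## 3. Problem Formulation

### 3.1 Notation and Problem Definition

Let $\mathbf X=(1,\tilde{\mathbf X})$ be a row vector of predictors, $Y$ a response, and $A$ a sensitive attribute with $K$ values. We assume that $\mathbf X$ and $Y$ are square integrable. Their distribution may be empirical, and the model may be misspecified.

We treat the four canonical GLMs listed by Do et al., with unit dispersion. The linear component is $\theta=\mathbf X\beta$. Up to terms free of $\theta$, the negative log-likelihood is $h_y(\theta)=b(\theta)-y\theta$, and the mean function is $\mu=b'$. Here $b(\theta)$ is $\theta^2/2$, $e^\theta$ or $\log(1+e^\theta)$ for normal, Poisson or Bernoulli outcomes. We write $\sigma$ for the logistic function. For a multinomial outcome with $J$ classes, $\theta\in\mathbb R^J$, $h_y(\theta)=\log\sum_je^{\theta_j}-\theta_y$, and $\mu$ is the softmax function.

Let $L(\beta)=\mathbb E\,h_Y(\mathbf X\beta)$, and assume that the intercept-only fit $\beta_0$ exists. We measure accuracy by the *gain*

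$$
G(\beta)=L(\beta_0)-L(\beta).
$$

No predictor gains more than the saturated model. Its gain $G_{\max}$ is $\operatorname{Var}(Y)/2$ for normal outcomes, $\mathbb E[Y\log(Y/\mathbb EY)]$ for Poisson outcomes, and the entropy of $Y$ otherwise.

For the fairness criteria, outcomes are divided into finitely many segments, each represented by a value $y$. A *cell* $(k,y)$ consists of the members of group $k$ in segment $y$. Every cell has probability at least $\pi>0$, and $\mathbf X^{ky}$ denotes the predictors in that cell. For each *triple* $(k,l,y)$ with $k<l$, put

$$
U=\mathbf X^{ky}\beta,\qquad V=\mathbf X^{ly}\beta,\qquad \delta=\mathbb EU-\mathbb EV,\qquad v=\mathbb E|U-\mathbb EU|^2+\mathbb E|V-\mathbb EV|^2 .
$$

Unlabelled sums run over all triples. The F-GLM averages squared differences over all cross-group pairs, so it minimizes $L+\lambda\mathcal D_{\rm LC}$ with $\mathcal D_{\rm LC}=\sum(|\delta|^2+v)$. We absorb its normalizing constant into $\lambda$.

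### 3.2 Fairness Criteria and Admissible Penalties

**Definition 3.1 (Disparity; Do et al., 2022).** The gaps in expected outcome and expected log-likelihood are

$$
\Gamma_\mu=|\mathbb E\mu(U)-\mathbb E\mu(V)|,\qquad \Gamma_\ell=|\mathbb Eh_y(U)-\mathbb Eh_y(V)|.
$$

Set $\mathcal D_{\rm EO}=\sum\Gamma_\mu^2$, $\mathcal D_{\rm ELL}=\sum\Gamma_\ell^2$ and $\mathcal D=\mathcal D_{\rm EO}+\mathcal D_{\rm ELL}$.

For multinomial outcomes we take $\Gamma_\mu$ to be the total variation distance. This is the largest gap in $\mu_S=\sum_{j\in S}\mu_j$ over sets $S$ of classes.

**Definition 3.2 (Admissible Penalty).** A penalty $R(U,V)\in[0,\infty]$, defined on pairs of integrable scores, is *admissible* if:

1. it depends only on the law of $U$ and the law of $V$;
2. it is convex in the pair of random variables $(U,V)$ and lower semicontinuous in $L^1$;
3. $R(a,a)=0$ for every constant $a$.

Convexity in $(U,V)$ is the same as convexity in $\beta$ for every design. The class contains $|\delta|^2$, the F-GLM penalty and its square root. It also contains every all-pairs average $\mathbb E\phi(U-V)$ with $\phi\ge0$ convex and $\phi(0)=0$.

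**Definition 3.3 (Certificate).** A penalty $R$ *certifies* a real function $f$ on a set $I$ if, for all $U$ and $V$,

$$
\mathbb Ef(U)\le\mathbb Ef(V)+R(U,V)\quad\text{when }\mathbb EV\in I,\qquad
\mathbb Ef(V)\le\mathbb Ef(U)+R(U,V)\quad\text{when }\mathbb EU\in I .
$$

Certifying the multinomial $\mu$ means certifying every $\mu_S$.

For Bernoulli and multinomial outcomes, we take $I$ to be the whole space. The definition then says simply that $R$ bounds the gap. The normal and Poisson losses have unbounded slope, so a restriction is needed. We use $I=[y-r,y+r]$ and $I=(-\infty,\log M]$ respectively, where

$$
r=\sqrt{\operatorname{Var}(Y)/\pi}+\max_{k,y}\big|\mathbb E[Y\mid\text{cell }(k,y)]-y\big|,\qquad M=\mathbb EY/\pi .
$$

These sets depend only on the law of $(Y,A)$. The fitted cell means will lie in them automatically.

### 3.3 The Smallest Linear Component Penalty

We begin with a two-variable form of the monotonicity property of risk measures recalled in Section 2.

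**Lemma 3.4.** *Let $R$ be admissible. Let $U'$ and $V'$ be conditional expectations of $U$ and $V$, possibly given different $\sigma$-fields. Then for every constant $a$ and every $t\in(0,1]$,*

$$
R(a+tU',\,a+tV')\le t\,R(U,V).
$$

An admissible penalty must therefore also cover the pair in which one group is collapsed to its mean and both groups are shifted. For convex $f$, covering these pairs is enough, and the resulting quantity is itself convex.

**Proposition 3.5.** *Let $f$ be a finite convex function and let $I$ be nonempty. Define*

$$
\Phi_f(Z)=\sup_{a\in I}\{\mathbb Ef(a+Z)-f(a)\},\qquad
P_f(U,V)=\max\{\Phi_f(U-\mathbb EV),\ \Phi_f(V-\mathbb EU)\}. \tag{2}
$$

*Then $P_f$ is admissible and certifies $f$ on $I$. Every admissible $R$ that certifies $f$ on $I$ satisfies $R(U,V)\ge P_f(U,V)$ for all $U,V$.*

The minimality proof uses only that $R$ has convex sublevel sets. It therefore also applies to the square root of a convex bound on the squared gap.

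Since $h_y$ is always convex, we set $P_\ell=P_{h_y}$. Formula (2) also defines $P_\mu$ for normal and Poisson outcomes. Table 2 lists the results. In the logit cases, $\Phi_{h_y}$ is the growth rate of a log-optimal portfolio (Kelly, 1956).

**Table 2.** The functionals in (2). In the last row, $q$ ranges over probability vectors.

| Distribution | $\Phi_{h_y}(Z)$ | $\Phi_\mu(Z)$ |
|---|---|---|
| Normal | $r\lvert\mathbb EZ\rvert+\tfrac12\mathbb EZ^2$ | $\mathbb EZ$ |
| Poisson | $M(\mathbb Ee^Z-1)_+-y\,\mathbb EZ$ | $M(\mathbb Ee^Z-1)_+$ |
| Bernoulli | $\max_{0\le q\le1}\mathbb E\log(1-q+qe^Z)-y\,\mathbb EZ$ | see below |
| Multinomial | $\max_q\mathbb E\log\sum_jq_je^{Z_j-Z_y}$ | see below |

The logit mean functions are not convex and need a separate treatment. For multinomial outcomes we set $P_\mu=\frac52P_\ell$. For Bernoulli outcomes we set $P_\mu(U,V)=\max\{\Psi(U,V),\Psi(V,U)\}$, using the Huber-type functional

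$$
\Psi(U,V)=\inf_{\mathbb EU'=\mathbb EV'}\Big\{\tfrac14\mathbb E(U-U')_++\tfrac14\mathbb E(V'-V)_++\tfrac1{20}(\operatorname{Var}U'+\operatorname{Var}V')\Big\}. \tag{3}
$$

The infimum is over square-integrable random variables $U'$ and $V'$.

**Proposition 3.6.** *Consider multinomial outcomes, or Bernoulli outcomes with $J=2$.*

*(a) $P_\mu$ is admissible and certifies $\mu$.*

*(b) There is an absolute constant $c>0$ such that every admissible $R$ certifying $\mu$ satisfies $R\ge cP_\mu/J$.*

*(c) For Bernoulli outcomes, there is no smallest admissible penalty certifying $\mu$.*

### 3.4 The Sharp Fair Generalized Linear Model (S-GLM)

An S-GLM estimator is a minimizer of the convex function

$$
L(\beta)+\lambda\mathcal D_{\rm S}(\beta),\qquad \mathcal D_{\rm S}=\sum(P_\mu^2+P_\ell^2). \tag{4}
$$

To compare with (1) for Poisson outcomes, we use a regularity condition:

**(R)** $\mathbb Ee^{t|\mathbf X|}<\infty$ for all $t$, and $L$ has a unique minimizer.

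The Poisson constant of Do et al. is likewise an exponential moment of $\mathbf X$, at a scale set by the unpenalized fit.

**Theorem 3.7.** *At any F-GLM or S-GLM estimator, for every $\lambda\ge0$ and every triple,*

$$
\Gamma_\mu\le P_\mu,\qquad\Gamma_\ell\le P_\ell. \tag{5}
$$

*Moreover,*

$$
P_\mu^2+P_\ell^2\le C\,\big(|\delta|^2+\min\{v,v^2\}\big). \tag{6}
$$

*The constant $C$ is absolute for Bernoulli and multinomial outcomes. For normal outcomes it depends only on the law of $(Y,A)$. For Poisson outcomes, (6) holds under (R) with $C$ independent of $\lambda$. For Bernoulli outcomes we also have $P_\mu^2\le(\delta^2+v)/16$ and $P_\ell^2\le\delta^2+v$.*

Together, (5) and (6) imply (1), and they replace $v$ by $v^2$ when $v$ is small. Thus (1) is not tight even up to a constant. The Bernoulli constants $1/16$ and $1$ are those given by the proofs of Do et al., so in that case (5) is never weaker. By Propositions 3.5 and 3.6, no admissible certificate improves (5), apart from a factor $O(J)$ for the logit mean functions.

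Inequality (5) contains no constant that depends on the features. This has the following consequence.

**Theorem 3.8.** *(a) For $\lambda>0$, every S-GLM estimator satisfies $\mathcal D\le G_{\max}/\lambda$. The same holds for any square-integrable score $\theta=f(\mathbf X)$ whose objective (4) is at most that of $\beta_0$ and whose loss cannot be lowered by adding a constant.*

*(b) There is a fixed law of $(Y,A)$ such that, for every sufficiently large $\lambda$, some distribution of a single feature gives the Poisson F-GLM*

$$
\mathcal D_{\rm EO}\ge\frac1{36\log^2\lambda}\qquad\text{and}\qquad\mathcal D_{\rm LC}\le\frac{4\log^2\lambda}{\lambda^2}.
$$

Part (a) covers kernel machines and neural networks with a fitted output bias, and it does not require global optimization. It gives a guarantee for the extension conjectured by Do et al., with the new penalty in place of theirs. Part (b) shows that the change matters: for counts, the constant in (1) cannot be made independent of the feature distribution.

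## 4. Accuracy–Disparity Trade-off

We now compare the estimators at equal disparity. In this section the outcome is normal, Bernoulli or Poisson. We assume (R), and that $\tilde{\mathbf X}$ has a positive definite covariance matrix $\Sigma^{ky}$ in every cell. Constants may depend on the distribution, but not on $\varepsilon$ or $\lambda$.

Write $\beta=(\alpha,w)$, where $\alpha$ is the intercept. Let $g=\operatorname{Cov}(\tilde{\mathbf X},Y)$, and define the positive definite matrix $\Delta$ by $\mathcal D_{\rm LC}=w^\top\Delta w$. Let $N$ be the subspace of $w$ for which $\delta=0$ in every triple. Define

$$
G^*(\varepsilon)=\max\{G(\beta):\mathcal D(\beta)\le\varepsilon\},\qquad
G_{\rm S}(\varepsilon)=\max\{G(\beta):\mathcal D_{\rm S}(\beta)\le\varepsilon\}.
$$

The first is the true frontier, given by a nonconvex problem. The second is given by a convex program in which $\beta_0$ is strictly feasible for $\varepsilon>0$. By Lagrange duality its solution is an S-GLM estimator, so it has $\mathcal D\le\varepsilon$ by (5).

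**Theorem 4.1.** *(a) If $g$ is not orthogonal to $N$, then $c\,\varepsilon^{1/4}\le G_{\rm S}(\varepsilon)\le C\varepsilon^{1/4}$ for $0<\varepsilon\le1$.*

*(b) Suppose that $\Delta^{-1}g\notin N$ and that no F-GLM estimator has $\mathcal D=0$. Then every F-GLM estimator with $\mathcal D\le\varepsilon$ has $G\le C\varepsilon^{1/2}$.*

Part (b) allows the F-GLM to tune $\lambda$ on its true disparity, so the loss comes from the estimator itself. The hypothesis of (a) fails only if $g$ lies in the span of the between-group mean differences. That span has dimension at most $K-1$ times the number of segments.

Next we compare with all GLMs. Call a triple *informative* unless the outcome is Poisson and $y=0$, in which case the two criteria coincide.

**Theorem 4.2.** *Suppose that:*

*(i) $\mathcal D(\beta)=0$ only when $w=0$;*

*(ii) only $w=0$ gives $\mathbb EU=\mathbb EV$ and $\operatorname{Var}U=\operatorname{Var}V$ in every informative triple.*

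*Then there are $c,C>0$ such that, for all $\varepsilon>0$,*

$$
c\,G^*(\varepsilon)\le G_{\rm S}(\varepsilon)\le G^*(\varepsilon)\le C\varepsilon^{1/4}.
$$

*Condition (ii) implies (i) if the outcome is normal or if the features are Gaussian within each cell.*

Condition (ii) holds as soon as $\Sigma^{ky}-\Sigma^{ly}$ is definite for one informative triple. This happens, for instance, when one group is measured with extra noise.

As an example, let $Y$ and $A$ be independent fair bits, and let $\tilde{\mathbf X}^{ky}\sim\mathcal N((y,y+k),(1+k)I_2)$. Then $g=(\frac14,\frac14)$, $N=\{w:w_2=0\}$ and $\Delta=\operatorname{diag}(6,8)$. Since $g\ne0$, every F-GLM estimator has $w\ne0$, and all hypotheses of both theorems hold for logistic regression. As $\varepsilon\to0$, the S-GLM keeps a constant fraction of the best possible gain, while the F-GLM keeps a fraction $O(\varepsilon^{1/4})$.

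## 5. Optimization

On a sample, (4) is a finite-dimensional convex problem. For normal and Poisson outcomes, Table 2 evaluates each penalty in time linear in the sizes of the two cells. For logit links, $\Phi_{h_y}$ is a concave maximization over $J-1$ variables, and differentiating at a maximizer gives a subgradient. The infimum in (3) can be merged into the outer minimization, with one auxiliary variable per observation in each occurrence of $\Psi$. Because the penalty is nonsmooth, subgradient or cutting-plane methods take the place of the Newton–Raphson iteration used for the F-GLM.

## 6. Conclusions

We determined the smallest admissible convex bounds on GLM disparities, exactly for the log-likelihood and for convex mean functions, and up to a factor $O(J)$ for logit mean functions. These bounds sharpen those of Do et al., give guarantees that are uniform over features, and improve the exponent of the accuracy–disparity trade-off.

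The results have limits. Minimality is relative to Definition 3.2 and, for normal and Poisson outcomes, to the set $I$. The penalty $P_\ell$ is positive even when two groups share the same nonconstant score distribution, and Proposition 3.5 shows that no admissible certificate avoids this. Methods that use more than the linear components can therefore do better when an accurate and exactly fair model exists. Finally, our guarantees concern the distribution on which the model is fitted, and we report no experiments. Sharp out-of-sample versions of Theorems 4.1 and 4.2 are a natural next step.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.

Bechavod, Y. and Ligett, K. (2017). Penalizing unfairness in binary classification. arXiv:1707.00044.

Bendekgey, H. and Sudderth, E. B. (2021). Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*.

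Berk, R., Heidari, H., Jabbari, S., Joseph, M., Kearns, M., Morgenstern, J., Neel, S. and Roth, A. (2017). A convex framework for fair regression. arXiv:1706.02409.

Cherny, A. S. and Grigoriev, P. G. (2007). Dilatation monotone risk measures are law invariant. *Finance and Stochastics*, 11.

De Lara, L., Deronzier, M., González-Sanz, A. and Foy, V. (2025). On the nonconvexity of push-forward constraints and its consequences in machine learning. *SIAM Journal on Mathematics of Data Science*. arXiv:2403.07471.

Deza, A., Gómez, A. and Atamtürk, A. (2024). Fair and accurate regression: Strong formulations and algorithms. arXiv:2412.17116.

Do, H., Putzel, P., Martin, A., Smyth, P. and Zhong, J. (2022). Fair generalized linear models with a convex penalty. *ICML*. arXiv:2206.09076.

Föllmer, H. and Schied, A. (2004). *Stochastic Finance: An Introduction in Discrete Time*, 2nd edition. De Gruyter.

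Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35.

Khalili, M. M., Zhang, X. and Abroshan, M. (2023). Loss balancing for fair supervised learning. *ICML*. arXiv:2311.03714.

Lin, Y. and Booth, J. G. (2026). Fairness constraints in high-dimensional generalized linear models. arXiv:2604.16610.

Lohaus, M., Perrot, M. and von Luxburg, U. (2020). Too relaxed to be fair. *ICML*.

Scutari, M., Panero, F. and Proissl, M. (2022). Achieving fairness with a simple ridge penalty. *Statistics and Computing*, 32. arXiv:2105.13817.

Song, C., Yang, Y., Chang, X., Lu, X. and Liu, Y. (2026). Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.

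Wu, Y., Zhang, L. and Wu, X. (2018). Fairness-aware classification: Criterion, convexity, and bounds. arXiv:1809.04737.

## A. Proofs

Positive constants $c$ and $C$ may change from line to line. We write $\psi(z)=\min\{z^2,|z|\}$.

### A.1 Lemma 3.4

Given $U'$, draw $U_1,U_2,\dots$ independently from the conditional law of $U$ given $U'$. Each $U_i$ has the law of $U$, and $\mathbb E[U_i\mid U']=U'$. Their averages $\bar U_n$ converge to $U'$ in $L^1$, by the law of large numbers applied conditionally and dominated convergence. Construct $\bar V_n$ in the same way.

Law invariance and convexity give $R(\bar U_n,\bar V_n)\le R(U,V)$. Lower semicontinuity then gives $R(U',V')\le R(U,V)$.

For $t<1$,

$$
(a+tU',\,a+tV')=t\,(U',V')+(1-t)\Big(\frac a{1-t},\frac a{1-t}\Big).
$$

Since $R$ vanishes on the last pair, convexity proves the claim. The case $t=1$ follows by letting $t\uparrow1$. For that case, each step uses only the convexity of the sublevel sets of $R$. ∎

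### A.2 Proposition 3.5

*Admissibility.* The function $f$ has an affine minorant, so $\mathbb Ef(a+Z)\in(-\infty,\infty]$ is well defined for integrable $Z$. It is convex in $Z$. It is lower semicontinuous in $L^1$, by Fatou's lemma applied after subtracting the minorant. Both properties are preserved by suprema and by composition with the continuous linear maps $(U,V)\mapsto U-\mathbb EV$ and $(U,V)\mapsto V-\mathbb EU$.

Law invariance and $P_f(a,a)=0$ are immediate. For $a\in I$, Jensen's inequality gives

$$
2P_f\ge f(a+\delta)+f(a-\delta)-2f(a)\ge0 .
$$

*Certification.* If $\mathbb EV\in I$, take $a=\mathbb EV$ in (2). By Jensen's inequality,

$$
\mathbb Ef(U)\le f(\mathbb EV)+\Phi_f(U-\mathbb EV)\le\mathbb Ef(V)+P_f(U,V).
$$

The other inequality is symmetric.

*Minimality.* Let $a\in I$. Apply Lemma 3.4 with $U'=U$, $V'=\mathbb EV$, $t=1$ and shift $a-\mathbb EV$. Since $R$ certifies $f$,

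$$
R(U,V)\ge R(a+U-\mathbb EV,\ a)\ge\mathbb Ef(a+U-\mathbb EV)-f(a).
$$

Take the supremum over $a$. Then repeat the argument with $U$ collapsed to its mean.

*Table 2.* The quantity $\mathbb Eh_y(a+Z)-h_y(a)$ equals:

- $(a-y)\mathbb EZ+\frac12\mathbb EZ^2$ for normal outcomes;
- $e^a(\mathbb Ee^Z-1)-y\mathbb EZ$ for Poisson outcomes;
- $\mathbb E\log\sum_j\mu_j(a)e^{Z_j-Z_y}$ for multinomial outcomes.

The Bernoulli case is the multinomial case with scores $(0,\theta)$. Taking suprema over $a\in I$ gives the table. The closed simplex may be used because the expectation is continuous in $q$, by dominated convergence. The entries for $\mu$ follow in the same way. ∎

### A.3 Proposition 3.6

**(a), Bernoulli outcomes.** Replacing $U'$ and $V'$ in (3) by $\mathbb E[U'\mid U]$ and $\mathbb E[V'\mid V]$ preserves the constraint and does not increase the objective. Hence $\Psi$ depends only on the two laws. It is convex, as a partial infimum of a jointly convex function. It is also Lipschitz in $L^1$ and vanishes on equal constants.

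We have $0\le\sigma'\le\frac14$ and $|\sigma''|\le\frac1{6\sqrt3}<\frac1{10}$. The first bound gives

$$
\mathbb E\sigma(U)-\mathbb E\sigma(V)\le\tfrac14\mathbb E(U-U')_++\big[\mathbb E\sigma(U')-\mathbb E\sigma(V')\big]+\tfrac14\mathbb E(V'-V)_+ .
$$

By Taylor expansion at the common mean, the bracket is at most $(\operatorname{Var}U'+\operatorname{Var}V')/20$. Thus $\mathbb E\sigma(U)-\mathbb E\sigma(V)\le\Psi(U,V)$, and the reverse gap is at most $\Psi(V,U)$.

**(a), multinomial outcomes.** Admissibility follows from Proposition 3.5. For certification we use a self-concordance property of the kind studied by Bach (2010).

Fix a set $S$ and a direction $z$, and let $\bar z=\sum_j\mu_jz_j$. Differentiation gives

$$
\partial_z^2h_y=\sum_j\mu_j(z_j-\bar z)^2,\qquad
\partial_z^2\mu_S=\sum_j\mu_j(\mathbf 1_{j\in S}-\mu_S)(z_j-\bar z)^2 .
$$

Both $h_y+\mu_S$ and $h_y-\mu_S$ are therefore convex. By Jensen's inequality,

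$$
|\mathbb E\mu_S(U)-\mu_S(\mathbb EU)|\le\mathbb Eh_y(U)-h_y(\mathbb EU),
$$

and likewise for $V$. The two right-hand sides sum to

$$
[\mathbb Eh_y(U)-h_y(\mathbb EV)]+[\mathbb Eh_y(V)-h_y(\mathbb EU)]\le2P_\ell .
$$

The derivative $\partial_\delta\mu_S$ is the covariance of $\mathbf 1_{j\in S}$ and $\delta_j$ under $j\sim\mu$. Hence

$$
|\mu_S(\mathbb EU)-\mu_S(\mathbb EV)|\le\tfrac14\big(\max_j\delta_j-\min_j\delta_j\big).
$$

Taking $q$ at a vertex in Table 2 shows that $|\delta_j-\delta_y|\le P_\ell$ for all $j$. The last display is therefore at most $P_\ell/2$. Adding the bounds gives $\Gamma_\mu\le\frac52P_\ell$.

**(b).** Let $\rho=R(U,V)$, which we may assume finite. Consider Bernoulli outcomes first. By Lemma 3.4,

$$
|\mathbb E\sigma(a+tU')-\mathbb E\sigma(a+tV')|\le t\rho \tag{7}
$$

for all $a$, all $t\in(0,1]$ and all conditional expectations $U',V'$. We claim that (7) implies

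$$
|\delta|+\mathbb E\psi(U-\mathbb EU)+\mathbb E\psi(V-\mathbb EV)\le C\rho \tag{8}
$$

with an absolute constant $C$.

Taking $U'=\mathbb EU$, $V'=\mathbb EV$, $a=0$ and $t\to0$ gives $|\delta|\le4\rho$.

Now let $Z=U-\mathbb EU$, and let $Z'$ be any conditional expectation of $Z$. Apply (7) to the pairs $(\mathbb EU+Z',\mathbb EV)$ and $(\mathbb EU,\mathbb EV)$. The triangle inequality gives, for all $a$ and $t$,

$$
|\mathbb E\sigma(a+tZ')-\sigma(a)|\le2t\rho. \tag{9}
$$

Let $E$ be the event that $Z>0$ and an independent fair coin shows heads. Put $Z'=\mathbb E[Z\mid Z\mathbf 1_E]$. On $E$ we have $Z'=Z$. Off $E$ we have

$$
Z'=-\frac{\mathbb EZ_+}{2\,\mathbb P(E^c)}\ge-\mathbb EZ_+ .
$$

Choose $t=1/\max\{1,\mathbb EZ_+\}$, so that $tZ'\ge-1$.

The function $\chi(z)=\sigma(1)+\sigma'(1)z-\sigma(1+z)$ is convex and nonnegative on $[-1,\infty)$, and $\chi''>0$ on $[0,1]$. Hence $\chi(z)\ge c_0\psi(z)$ for $z\ge0$, with $c_0>0$ absolute. By (9) with $a=1$,

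$$
2t\rho\ge\mathbb E\chi(tZ')\ge\tfrac{c_0}2\,\mathbb E\psi(tZ_+)\ge\tfrac{3c_0}8\,t\,\mathbb E\psi(Z_+).
$$

The last step is trivial if $t=1$. If $t<1$, then $t\,\mathbb EZ_+=1$. Since $z-\frac14\le\psi(z)\le z$ for $z\ge0$, we then have $\mathbb E\psi(tZ_+)\ge\frac34\ge\frac34t\,\mathbb E\psi(Z_+)$.

Because $\sigma(-x)=1-\sigma(x)$, inequality (9) also holds for $-Z$. This bounds $\mathbb E\psi(Z_-)$. The same argument applies to $V$, which proves (8).

It remains to bound $P_\mu$ by the left side of (8). Let $Z_1=Z\mathbf 1_{|Z|\le1}$. In (3), choose $U'=\mathbb EV+Z_1-\mathbb EZ_1$. Then

$$
\operatorname{Var}U'\le\mathbb E\psi(Z),\qquad\mathbb E|U-U'|\le|\delta|+2\,\mathbb E\psi(Z).
$$

Choose $V'$ in the same way from $V-\mathbb EV$, again with mean $\mathbb EV$. This gives $\Psi(U,V)\le C\rho$, and symmetrically $\Psi(V,U)\le C\rho$.

For multinomial outcomes, fix $j\ne y$ and take $S=\{j\}$. In Lemma 3.4, send all coordinates of the shift other than $j$ and $y$ to $-\infty$. Bounded convergence gives (7), and hence (8), for the scalar pair $(U_j-U_y,\,V_j-V_y)$.

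Put $\|z\|=\max_j|z_j-z_y|$. Then $|\partial_zh_y|\le\|z\|$ and $\partial_z^2h_y\le\|z\|^2$. The first-order Taylor remainder of $h_y$ is therefore at most $2\psi(\|z\|)$. With $Z=U-\mathbb EU$, it follows that

$$
\Phi_{h_y}(U-\mathbb EV)\le\|\delta\|+2\sum_{j\ne y}\mathbb E\psi(Z_j-Z_y)\le CJ\rho .
$$

The other term of $P_\ell$ is symmetric.

**(c).** Let $s$ be the supremum of

$$
|\mathbb E\sigma(a+Z)-\sigma(a)|\,/\,\|Z\|_\infty
$$

over all $a$ and all nonzero bounded $Z$ with mean zero. Then $0<s\le\frac14$. The numerator is at most 1, so the supremum is unchanged if we require $\|Z\|_\infty\le T$, where $T=2/s$.

Define $R_0(U,V)=s\|U-V\|_\infty$ if $V$ equals the constant $\mathbb EU$ almost surely, and $R_0(U,V)=\infty$ otherwise. This penalty is admissible and certifies $\sigma$.

Suppose that a smallest admissible certificate $R$ exists. Let $\xi$ be a uniform random sign, and put $\varphi(t)=R(t\xi,0)$ for $t\ge0$. The function $\varphi$ is convex. Comparison with $R_0$ and $P_\mu$ gives

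$$
\varphi(t)\le\min\{st,\ t^2/20\}.
$$

Let $Z$ have mean zero and $\|Z\|_\infty=t\in(0,T]$. Draw $\xi$ with $\mathbb P(\xi=1\mid Z)=(1+Z/t)/2$. Then $\xi$ is a uniform sign and $Z=(t/T)\,\mathbb E[T\xi\mid Z]$. Lemma 3.4 gives

$$
|\mathbb E\sigma(a+Z)-\sigma(a)|\le(t/T)\,\varphi(T).
$$

Hence $\varphi(T)\ge sT$. The convex function $\varphi(t)-st$ is nonpositive and vanishes at the interior point $T$, so it is identically zero. This contradicts $\varphi(t)\le t^2/20$ for small $t$. ∎

### A.4 Theorem 3.7

Both penalties vanish at $\beta_0$ and are unchanged when a constant is added to $\theta$. Thus either estimator has $G\ge0$, and its loss cannot be lowered by a constant shift. The proof of (5) uses only these two properties.

*Proof of (5).* For normal outcomes, $G\ge0$ means that $\mathbb E(\theta-Y)^2\le\operatorname{Var}Y$. In every cell, therefore,

$$
\mathbb E[(\theta-Y)^2\mid\text{cell}]\le\operatorname{Var}(Y)/\pi. \tag{10}
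$$

So the cell mean of $\theta$ lies in $[y-r,y+r]$.

For Poisson outcomes, optimality of the shift gives $\mathbb Ee^\theta=\mathbb EY$. Hence $e^{\mathbb EU}\le\mathbb Ee^U\le M$, and likewise for $V$.

All cell means thus lie in $I$, and (5) follows from Propositions 3.5 and 3.6(a).

*Proof of (6), logit links.* Here $h_y$ is $\sqrt2$-Lipschitz and its Hessian has norm at most 1. Write $U-\mathbb EV=\delta+(U-\mathbb EU)$. Use the Lipschitz bound for $\delta$, and either the Lipschitz bound or Taylor's theorem for the centered part. This gives

$$
P_\ell\le\sqrt2\,|\delta|+\min\{\sqrt{2v},\ v/2\},
$$

which proves (6) for multinomial outcomes.

For Bernoulli outcomes, $h_y$ is 1-Lipschitz, so $P_\ell\le\sqrt{\delta^2+v}$. Choosing $U'=U-\delta$ and $V'=V$ in (3), and arguing symmetrically, gives $P_\mu\le|\delta|/4+v/20$.

Alternatively, choose $U'=V'=(\mathbb EU+\mathbb EV)/2$ and use $\mathbb EW_+\le(\mathbb EW+\sqrt{\mathbb EW^2})/2$. Concavity of the square root, applied twice, gives

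$$
4P_\mu\le\tfrac12\Big(|\delta|+\sqrt{\delta^2+2v}\Big)\le\sqrt{\delta^2+v}.
$$

These estimates prove all the Bernoulli claims.

*Proof of (6), normal and Poisson outcomes.* We show that

$$
P_\mu+P_\ell\le C(|\delta|+\delta^2+v), \tag{11}
$$

and that $\delta$ and $v$ are bounded. Together these imply (6).

For normal outcomes, (11) can be read from Table 2. At the estimator, (10) gives $|\delta|\le2r$ and $v\le8\operatorname{Var}(Y)/\pi$.

For Poisson outcomes, (R) makes $L$ a finite convex function with a unique minimizer. The set $\mathcal B=\{\beta:G(\beta)\ge0\}$ is therefore compact, say with $|\beta|\le B$ on it. Put $W=\mathbf X^{ky}-\mathbb E\mathbf X^{ly}$. Since $e^z-1\le z+z^2e^{|z|}/2$, both Poisson entries of Table 2, evaluated at $Z=W\beta$, are at most

$$
(M+y)|\delta|+\tfrac M2\,\mathbb E\big[(W\beta)^2e^{B|W|}\big].
$$

The last expectation is a finite positive semidefinite quadratic form in $\beta$. It has the same null space as $\mathbb E(W\beta)^2$, so it is at most $C\,\mathbb E(W\beta)^2\le C(\delta^2+v)$. Exchanging $k$ and $l$ proves (11) on all of $\mathcal B$, where $\delta$ and $v$ are bounded. ∎

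### A.5 Theorem 3.8

**(a).** Comparison with $\beta_0$ gives $0\le\lambda\mathcal D_{\rm S}\le G\le G_{\max}$. The proof of (5) applies, and it does not use linearity of the score. Hence $\mathcal D\le\mathcal D_{\rm S}\le G_{\max}/\lambda$.

**(b).** Take two groups, $Y\in\{0,1\}$, and four equally likely cells. Put $B=2\log\lambda$ and $p=e^{-B}=\lambda^{-2}$. The feature equals $Y$, except in one cell with $Y=0$. In that cell it equals $B$ with probability $p$, and $0$ otherwise. Then $\mathcal D_{\rm LC}=pB^2w^2$, and the F-GLM objective is

$$
e^\alpha\Big[\tfrac12-\tfrac p4+\tfrac12e^w+\tfrac p4e^{wB}\Big]-\frac{\alpha+w}2+\lambda pB^2w^2 .
$$

This function is coercive. At its minimizer, the equation for $\alpha$ says that the first term equals $\frac12$. Subtracting that equation from the one for $w$ gives

$$
\tfrac p4(B-1)e^{\alpha+wB}+2\lambda pB^2w=\big(\tfrac12-\tfrac p4\big)e^\alpha. \tag{12}
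$$

For $B\ge3$, the left side is too large if $w\ge1$ and too small if $w\le0$. Thus $0<w<1$. The bracket in the objective then lies in $[\frac12,\frac52]$, so $\frac15\le e^\alpha\le1$.

As $\lambda\to\infty$, we have $\lambda pB^2\to0$. Hence (12) yields $pe^{\alpha+wB}\ge(\frac25-o(1))/B$. For large $\lambda$, the gap in the segment $y=0$ is

$$
\Gamma_\mu=pe^\alpha(e^{wB}-1)\ge\frac1{3B}=\frac1{6\log\lambda}.
$$

Finally, $\mathcal D_{\rm LC}\le pB^2=4\log^2\lambda/\lambda^2$. ∎

### A.6 Theorem 4.1

By (R), $L$ is smooth and $\mathcal B=\{G\ge0\}$ is compact. Write $\beta_0=(\alpha_0,0)$. Since $G$ is concave and $\nabla G(\beta_0)=(0,g)$,

$$
G(\beta)\le g^\top w. \tag{13}
$$

Let $d(w)=(\sum\delta^2)^{1/2}$, a seminorm with kernel $N$. The estimates in A.4 give (11) on $\mathcal B$ for all three outcome types. Since $v\le C|w|^2$, we obtain

$$
\mathcal D_{\rm S}\le C\big(d(w)^2+|w|^4\big)\quad\text{on }\mathcal B. \tag{14}
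$$

**(a), lower bound.** Choose $u\in N$ with $g^\top u>0$. For small $t>0$, the point $(\alpha_0,tu)$ has $G\ge ct$. By (14), it also has $\mathcal D_{\rm S}\le Ct^4$. Take $t$ to be a small multiple of $\varepsilon^{1/4}$.

**(a), upper bound.** Fix a triple and a point $a\in I$. Since $b''>0$, the function $b_a(z)=b(a+z)-b(a)-b'(a)z$ is at least $c\psi(z)$. Evaluate both suprema in (2) at $a$ and add them. The linear terms cancel, leaving

$$
2P_\ell\ge\mathbb Eb_a(U-\mathbb EV)+\mathbb Eb_a(V-\mathbb EU)\ge c\,\mathbb E\psi(Ww),\qquad W=\tilde{\mathbf X}^{ky}-\mathbb E\tilde{\mathbf X}^{ly}.
$$

The continuous function $u\mapsto\mathbb E\psi(Wu)$ is positive on the unit sphere, because $\Sigma^{ky}$ is positive definite. Also, $\psi(tz)\ge\min\{t^2,t\}\psi(z)$ for $t\ge0$. Hence $P_\ell\ge c|w|^2$ on $\mathcal B$. By (13), $G\le C\mathcal D_{\rm S}^{1/4}$.

**(b).** Let $\beta_\lambda=(\alpha_\lambda,w_\lambda)$ be the F-GLM estimator. It is unique by strict convexity, and it lies in the compact set $\mathcal B$. It therefore depends continuously on $\lambda$.

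Comparison with $\beta_0$ and (13) give

$$
\lambda w_\lambda^\top\Delta w_\lambda\le G(\beta_\lambda)\le g^\top w_\lambda .
$$

Thus $|w_\lambda|\le C/\lambda$ and $G(\beta_\lambda)\le C/\lambda$. The intercept equation $\mathbb E\mu(\mathbf X\beta_\lambda)=\mathbb EY$ then forces $\alpha_\lambda\to\alpha_0$. Stationarity in $w$ gives

$$
2\lambda\Delta w_\lambda=\nabla_wG(\beta_\lambda)\longrightarrow g .
$$

Since $\Delta^{-1}g\notin N$, it follows that $d(w_\lambda)\ge c/\lambda$ for large $\lambda$.

By Taylor's theorem and (R), $\mathbb E\mu(U)-\mathbb E\mu(V)=\mu'(\alpha)\delta+O(|w|^2)$ uniformly on $\mathcal B$. So $\mathcal D(\beta_\lambda)\ge c/\lambda^2$, and hence $G\le C\sqrt{\mathcal D}$, for all $\lambda$ above some $\lambda_0$. On $[0,\lambda_0]$, the function $\mathcal D(\beta_\lambda)$ is continuous and positive, and $G$ is bounded. The same inequality therefore holds there with a larger $C$. ∎

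### A.7 Theorem 4.2

We first prove that

$$
d(w)^2+|w|^4\le C\,\mathcal D(\beta)\quad\text{on }\mathcal B. \tag{15}
$$

For a triple, let $s=\mathbb E(U-\alpha)^2-\mathbb E(V-\alpha)^2$. Taylor expansion at $\alpha$, with remainders controlled by (R), gives

$$
\begin{pmatrix}\mathbb E\mu(U)-\mathbb E\mu(V)\\ \mathbb Eh_y(U)-\mathbb Eh_y(V)\end{pmatrix}
=\begin{pmatrix}\mu'(\alpha)&\mu''(\alpha)\\ \mu(\alpha)-y&\mu'(\alpha)\end{pmatrix}
\begin{pmatrix}\delta\\ s/2\end{pmatrix}+O(|w|^3) \tag{16}
$$

uniformly on $\mathcal B$. The determinant $\omega=(\mu')^2-(\mu-y)\mu''$ equals:

- $1$ for normal outcomes;
- $\mu'\cdot(\mu-y)^2$ for Bernoulli outcomes;
- $y\mu$ for Poisson outcomes.

It is positive for informative triples, so the inverse matrix is bounded on $\mathcal B$. For these triples,

$$
|\delta|+|s|\le C\big(\sqrt{\mathcal D}+|w|^3\big).
$$

We have $\operatorname{Var}U-\operatorname{Var}V=s-\delta\,(\mathbb EU+\mathbb EV-2\alpha)$, and the means are bounded on $\mathcal B$. The same upper bound therefore holds for $\delta^2+|\operatorname{Var}U-\operatorname{Var}V|$.

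The sum of this last quantity over informative triples is continuous and homogeneous of degree two in $w$. By (ii), it is at least $c|w|^2$. Thus

$$
|w|^2\le C\big(\sqrt{\mathcal D}+|w|^3\big),
$$

and so $|w|^2\le C\sqrt{\mathcal D}$ whenever $|w|$ is below some $\eta>0$. For every triple, informative or not, the first row of (16) then gives

$$
|\delta|\le C\big(\sqrt{\mathcal D}+|w|^2\big)\le C\sqrt{\mathcal D}.
$$

This proves (15) for $|w|<\eta$. The rest of $\mathcal B$ is compact, and by (i) the continuous function $\mathcal D$ is bounded away from zero there. So (15) holds on all of $\mathcal B$.

*The frontier.* Inequalities (13) and (15) give $G^*(\varepsilon)\le C\varepsilon^{1/4}$. Inequalities (14) and (15) give $\mathcal D_{\rm S}\le C_1\mathcal D$ on $\mathcal B$, for some $C_1\ge1$.

Let $\beta$ attain $G^*(\varepsilon)$, and put $\beta'=\beta_0+(\beta-\beta_0)/C_1$. Convexity of $\mathcal D_{\rm S}$ gives $\mathcal D_{\rm S}(\beta')\le\varepsilon$. Concavity of $G$ gives $G(\beta')\ge G(\beta)/C_1$. Hence $G_{\rm S}\ge G^*/C_1$. The inequality $G_{\rm S}\le G^*$ follows from (5).

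*Condition (ii) implies (i) in the stated cases.* For normal outcomes, $\Gamma_\mu=|\delta|$. When $\delta=0$, we also have $\Gamma_\ell=|\operatorname{Var}U-\operatorname{Var}V|/2$. The implication follows.

For Gaussian features we use a sign-change argument (Karlin and Novikoff, 1963). Suppose that $w\ne0$ and $\mathcal D=0$. By (ii), some informative triple has $U$ and $V$ with distinct nondegenerate normal laws. Their log density ratio is a polynomial of degree at most two. The difference $f$ of their densities therefore changes sign exactly once or exactly twice.

Since $\mathcal D=0$, the function $f$ integrates to zero against $1$, $\mu$ and $h_y$.

If $f$ changes sign only at $t_1$, then $(\mu-\mu(t_1))f$ has one strict sign almost everywhere. This is a contradiction.

Suppose that $f$ changes sign at $t_1<t_2$. The function $h_y\circ\mu^{-1}$ has second derivative $\omega/(\mu')^3>0$, so it is strictly convex. Subtract its chord between $\mu(t_1)$ and $\mu(t_2)$. This gives a linear combination of $1$, $\mu$ and $h_y$ that changes sign exactly at $t_1$ and $t_2$. Its product with $f$ has one strict sign almost everywhere, which is again a contradiction. ∎
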